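# Superlinear path following in function space for Bingham flow in smooth, uniformly convex pipes with sheared walls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the steady flow of a Bingham fluid under a constant pressure drop, in a pipe whose cross section is smooth and has positive boundary curvature. The fluid is assumed to be sheared along the whole wall, which holds above an explicit pressure drop. We propose a path-following method that starts from the Newtonian flow and takes one undamped Newton step for each value of a smoothing parameter. If its step parameter is small enough, the method converges to the solution of the unregularized and undiscretized problem Q-superlinearly in $W^{1,\infty}$, with any prescribed order between $1$ and $8/7$. An accuracy $\varepsilon$ is therefore reached after $O(\log\log(1/\varepsilon))$ linear elliptic problems. The stress and the yield surface also converge superlinearly, and the same iteration count holds in the energy norm on all sufficiently fine finite element meshes. The proof rests on estimates that are uniform along the path and are derived from a Monge–Ampère equation.

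**Mathematics Subject Classification.** 76A10, 49M15, 65K15, 35J96, 35R35.

*Keywords and phrases.* Bingham fluids, variational inequalities of the second kind, path-following methods, Newton's method in function space, mesh independence.

## 1. Introduction

A Bingham fluid deforms only where its stress exceeds a yield value. In a pipe it carries a rigid plug, bounded by an unknown yield surface. The velocity solves a variational inequality of the second kind [11, 21], and the stress in the plug is not unique.

Most numerical methods reduce this inequality to a sequence of linear elliptic problems. For first order methods the rates known in function space are algebraic. The accelerated dual method of [28], for instance, needs $O(1/\varepsilon)$ linear problems to reach a velocity error $\varepsilon$. Newton and interior point methods are much faster in practice [2, 24], but their analysis takes place after discretization. For the related $p$-Laplace problems, self-concordance gives $O(\sqrt n\log n)$ Newton steps on $n$ grid points [19]. Polylogarithmic counts are obtained in [20] under regularity hypotheses on the solutions.

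De los Reyes and González [10] adapted the path-following strategy of [17] to Bingham flow. They regularize the dual problem, study the resulting path in function space, and design a parameter update aimed at superlinear convergence. Their experiments show this behavior, with very few Newton steps per update. They also point out the obstacle to an analysis of these steps in function space. The nonsmooth term acts on the gradient of the unknown, so no smoothing is available to close the norm gap [16]. This sets the problem apart from control constrained problems, where superlinear path following in function space is known [26]. The obstacle is still present in the recent work [1], which proves local superlinear convergence for a large class of discrete problems and leaves the infinite dimensional case open.

In this paper we prove superlinear convergence in function space, counting every linear problem that is solved. We assume that the pressure drop is constant, that the cross section is smooth with positive boundary curvature, and that the shear rate does not vanish on the wall. We smooth the shear rate as a function of the stress, in a layer of width $1/\gamma$ around the yield value, and take one Newton step for each $\gamma$. For a sufficiently small step parameter, Theorem 4.2 gives Q-superlinear convergence of the velocity in $W^{1,\infty}$. No regularity of the yield surface and no strict complementarity are assumed.

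The proof compares two quantities, measured in a Hölder norm adapted to the layer. The radius of the ball on which Newton's method converges quadratically is at least of order $\gamma^{-3/2}$, up to logarithms. The length of the entire remaining path is at most of order $\gamma^{-2+\epsilon}$. The difference between the exponents allows $\gamma$ to be raised to a power greater than one at each step.

Both estimates need a nondegeneracy property of the stress that is uniform in $\gamma$. Its proof uses several classical ideas: nodal line counting as in [3], a $P$-function from [23], the normalization of sections from [4], and an auxiliary support function in the manner of [27]. Related curvature estimates are known for the Monge–Ampère obstacle problem [25] and for Gauss curvature flow with flat sides [8]. Our smoothing function belongs to the class introduced in [7]. Keeping the flux as an independent unknown in Newton's method goes back at least to [5]; see also [9].

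The paper is arranged as follows. Section 2 states the problem and its regularization. Section 3 contains the estimates along the path and the algorithm. Superlinear convergence is proved in Section 4, and mesh independence in Section 5. The nondegeneracy theorem is proved in the Appendix.

## 2. Problem statement and regularization

Let $\Omega\subset\mathbb R^2$ be a bounded domain with boundary $\Gamma$, and let $d=\operatorname{dist}(\cdot,\Gamma)$. The viscosity $\mu$, the yield stress $g$ and the pressure drop $f$ are positive constants. We measure lengths in units of $g/f$, stresses in units of $g$ and velocities in units of $g^2/(\mu f)$. The velocity $\bar y$ is then the unique solution of
$$\min_{y\in H_0^1(\Omega)}J(y):=\int_\Omega\Big(\tfrac12|\nabla y|^2+|\nabla y|-y\Big)dx.\tag{$\mathcal P$}$$

**Assumption 2.1.**

- (A1) $\Omega$ is convex, and $\Gamma$ is of class $C^\infty$ with curvature $\kappa>0$.
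- (A2) $\bar y\ge c_0d$ for some $c_0>0$.

We assume (A1) throughout, and (A2) from Section 3 on. Proposition 2.4 gives an explicit sufficient condition for (A2).

The letters $c,C$ denote positive constants that may depend on $\Omega$, but not on $\gamma$, on the point $x$, on the iteration index or on the mesh. We write $a\asymp b$ if $ca\le b\le Ca$, and $\langle\gamma\rangle=1+\gamma$. The open disc of radius $r$ and center $z$ is $\mathbb D_r(z)$, and $\mathbb D_r=\mathbb D_r(0)$. Finally, $\nabla^\perp\chi=(-\partial_2\chi,\partial_1\chi)$.

### 2.1. The Fenchel dual

In terms of the total stress $\sigma$, the dual problem is to minimize $J^*(\sigma)=\frac12\int_\Omega(|\sigma|-1)_+^2\,dx$ subject to $-\operatorname{div}\sigma=1$. The extremality conditions are
$$-\operatorname{div}\sigma=1,\qquad \nabla y=B_\infty(\sigma):=\sigma-\frac{\sigma}{\max(1,|\sigma|)},\qquad y\in H^1_0(\Omega).\tag{$\mathcal S$}$$
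Every solution of $(\mathcal S)$ has $y=\bar y$. The multiplier used in [10] is $\sigma-\nabla y$.

### 2.2. Regularization

We smooth the positive part by
$$\varphi(t)=\frac{\big(t+\sqrt{1+t^2}\big)^2}{4\sqrt{1+t^2}}.$$
With $\omega=t/\sqrt{1+t^2}$, direct computation gives
$$\varphi(t)-\varphi(-t)=t,\qquad \frac{\varphi'(t)}{\varphi(t)}=\frac{2-\omega}{\sqrt{1+t^2}},\qquad \varphi''(t)=\tfrac34(1+t^2)^{-5/2}.\tag{2.1}$$
For $t<0$, the product $|t|^3\varphi(t)$ is a smooth positive function of $t^{-2}\in[0,\infty)$, with value $1/16$ at $0$. For $\gamma\ge0$ we define
$$s_\gamma(\rho)=\int_{-\rho}^{\rho}\varphi'(\gamma(t-1))\,dt,\qquad B_\gamma(\sigma)=s_\gamma(|\sigma|)\frac{\sigma}{|\sigma|}.$$
Thus $B_0$ is the identity, and $\gamma s_\gamma(\rho)=\varphi(\gamma(\rho-1))-\varphi(-\gamma(\rho+1))$. The function $s_\gamma$ is odd, smooth in $(\gamma,\rho)$, and convex for $\rho\ge0$. From (2.1),
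$$c\langle\gamma\rangle^{-4}I\le B_\gamma'\le I,\qquad |B_\gamma''|\le C\gamma,\qquad 0\le s_\gamma(\rho)-(\rho-1)_+\le\gamma^{-1}\varphi(-\gamma|\rho-1|).\tag{2.2}$$

We often omit the index $\gamma$, and we use the following functions of $\rho\geq 0$:
$$\ell=\min\Big\{1,\sqrt{(\rho-1)^2+\gamma^{-2}}\Big\},\qquad b=\frac s\rho,\qquad m=\frac{\rho s'}{s},\qquad e=\gamma\,\partial_\gamma\log s,\qquad \mathcal E=\int_0^\rho s .$$
Note that $\ell\ge\langle\gamma\rangle^{-1}$.

**Lemma 2.2.** *For large $\gamma$ and $\rho$ in a fixed bounded interval, the following hold.*

1. *$m\asymp1/\ell$. Moreover $b\asymp\gamma^{-4}\ell^{-3}$ for $\rho\le1$, and $b\asymp\ell$ for $\rho\ge1$. In particular $b\le C\ell$.*
2. *For $\rho\ge1/4$ we have $s=\gamma^{-1}\varphi(\gamma(\rho-1))(1-Q)$, where $0\le Q\le1/2$ and $|\ell^jQ^{(j)}|\le C_j\ell^3$. Also $|\ell^js^{(j)}|\le C_js$.*
3. *$\gamma^4b$ extends to a smooth positive function of $(\rho^2,\gamma^{-2})\in[0,1)\times[0,\infty)$, and $\gamma^4s\to\frac1{16}[(1-\rho)^{-3}-(1+\rho)^{-3}]$ for $\rho<1$.*
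4. *$|\ell^je^{(j)}|\le C_j$ and $|e'|\le C\gamma^{-2}\ell^{-3}$.*

*Proof.* Item 3 follows from the behavior of $\varphi$ for $t<0$, and it gives the other assertions for $\rho\le1/4$.

For $\rho\ge1/4$ put $Q=\varphi(-\gamma(\rho+1))/\varphi(\gamma(\rho-1))$. This function decreases in $\rho$, and $Q(1/4)\to(3/5)^3$ as $\gamma\to\infty$. This gives the size of $b$, and then $Q\le C\gamma^{-4}/s\le C\ell^3$. The formula for $\varphi'/\varphi$ gives $|\ell^jQ^{(j)}|\le C_jQ$ and the rest of items 1 and 2.

Let $\omega_1,\omega_2$ be the values of $\omega$ at $\gamma(\rho-1)$ and $-\gamma(\rho+1)$, and let $e_i=-(1-\omega_i)^2$. Then
$$e=e_1+(e_1-e_2)\frac{Q}{1-Q},$$
which gives the first bound in item 4. For the second, note that $|e_i'|\le C\gamma^{-2}\ell^{-3}$. Moreover $|e_1-e_2|\le C(\gamma\ell)^{-2}$ if $\rho\le1$, while $Q\le C(\gamma\ell)^{-2}$ if $\rho\ge1$. $\square$

The regularized system is
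$$-\operatorname{div}\sigma_\gamma=1,\qquad\nabla y_\gamma=B_\gamma(\sigma_\gamma),\qquad y_\gamma\in H_0^1(\Omega).\tag{$\mathcal S_\gamma$}$$
Write $A_\gamma=B_\gamma^{-1}=\nabla\Psi_\gamma$, with $\Psi_\gamma(0)=0$. For fixed $\gamma$, the equation $-\operatorname{div}A_\gamma(\nabla y_\gamma)=1$ is smooth and uniformly elliptic. It has a unique solution, which is positive in $\Omega$ and belongs to $C^\infty(\overline\Omega)$ [13]. By the implicit function theorem, this solution depends smoothly on $\gamma\in[0,\infty)$ in every Hölder space.

**Lemma 2.3.** *We have $|\nabla y_\gamma|\le|\sigma_\gamma|\le\operatorname{diam}\Omega$. As $\gamma\to\infty$, $y_\gamma\to\bar y$ in $H_0^1(\Omega)$ and uniformly.*

*Proof.* Let $z$ be the distance to a tangent line of $\Gamma$. The function $\int_0^zs(\operatorname{diam}\Omega-t)\,dt$ solves the equation and is nonnegative in $\Omega$. By comparison, $|\nabla y_\gamma|\le s(\operatorname{diam}\Omega)$ on $\Gamma$. The maximum principle for directional derivatives extends this bound to $\Omega$.

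By (2.2), $|\mathcal E(\rho)-\frac12(\rho-1)_+^2|\le C\gamma^{-2}$. Passing to conjugates gives $|\Psi_\gamma(p)-\frac12|p|^2-|p||\le C\gamma^{-2}$. Strong convexity of $J$ yields convergence in $H^1_0(\Omega)$, and the gradient bound makes it uniform. $\square$

**Proposition 2.4.** *Let (A1) hold. If $\max\kappa<1$ and $|\Gamma|<|\Omega|$, then (A2) holds. In the original units this condition reads*
$$f/g>\max\big\{\max\nolimits_\Gamma\kappa,\ |\Gamma|/|\Omega|\big\}.$$

*Proof.* Since $|\Gamma|<|\Omega|$, the functional $J$ is negative at small multiples of $\min(d/\epsilon,1)$ for small $\epsilon$. Hence $\int|\nabla\bar y|<\int\bar y$. Choose $R>1$ and $t_0>0$ such that $R\max\kappa<1$ and $R\int|\nabla y_\gamma|<\int(y_\gamma-t_0)_+$ for large $\gamma$.

By the coarea formula, some smooth component $O$ of a set $\{y_\gamma>t\}$ with $t>t_0$ satisfies $R|\partial O|<|O|$. It is simply connected, because $y_\gamma$ has no interior minimum. The area of a simply connected plane domain is at most its perimeter times its inradius [22]. So $O$ contains a disc of radius $R$.

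Put $R_0=(1+R)/2$. Suppose that $\mathbb D_R(z)\subset\Omega$ and $y_\gamma\ge t'$ on $\mathbb D_{R_0}(z)$, and let $\epsilon=\min(R_0-1,t'/R)$. Since $|A_\gamma(p)|\le1+|p|$, the cone $\epsilon(R-|x-z|)$ is a subsolution for $R_0<|x-z|<R$. It therefore lies below $y_\gamma$ in $\mathbb D_R(z)$.

The argument can now be repeated at every center in $\{d\ge R\}$ within distance $(R-R_0)/2$ of $z$. This set is convex, so a bounded number of repetitions gives $y_\gamma\ge c(R-|x-z|)$ for all $z$ in it. As $R\max\kappa<1$, a disc of radius $R$ rolls freely inside $\Omega$. Hence $y_\gamma\ge c\min(d,R)$, and we let $\gamma\to\infty$. $\square$

## 3. Path-following method

In this section we estimate the path $\gamma\mapsto(y_\gamma,\sigma_\gamma)$, the linearized problem along it, and its derivative.

### 3.1. The primal-dual path

Put $u=-y_\gamma$. Where $\nabla u\ne0$ we write
$$\sigma_\gamma=-\rho n,\qquad\nabla u=sn,\qquad n=(\cos\theta,\sin\theta),\qquad\tau=(-\sin\theta,\cos\theta).$$
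The subscripts $n,\tau$ on $\rho$ and $\theta$ denote directional derivatives. In the frame $(n,\tau)$, the matrix $A'=A_\gamma'(\nabla u)$ equals $\operatorname{diag}(1/s',1/b)$. The symmetric matrix
$$S:=A'^{1/2}\,D^2u\,A'^{1/2}=\begin{pmatrix}\rho_n&\sqrt m\,\rho_\tau\\ \rho\theta_n/\sqrt m&\rho\theta_\tau\end{pmatrix}\tag{3.1}$$
has trace one.

**Lemma 3.1.** *There is $s_0>0$ such that the following hold for large $\gamma$. The set $\Omega_0=\{s<s_0\}$ has distance at least $c$ from $\Gamma$. The map $\nabla u$ is a diffeomorphism of $\Omega_0$ onto $\mathbb D_{s_0}$, and $0<S<I$ in $\Omega_0$. For each $s_1>0$, the derivatives of $\sigma_\gamma$ of every order are bounded on $\{s\ge s_1\}$, uniformly in $\gamma$. In particular $|S|\le C$ in $\overline\Omega$.*

*Proof.* **Shear on the wall.** For small fixed $d_0$, the function $w=\frac{c_0}4(d+d^2/d_0)$ satisfies $\operatorname{div}A(\nabla w)\ge c_0/(2d_0)-C\ge0$ in $\{d<d_0\}$. By (A2) and Lemma 2.3, $w\le y_\gamma$ on $\{d=d_0\}$ for large $\gamma$. Hence $s\ge c_0/4$ on $\Gamma$, where $n$ is the outer normal.

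**Nodal lines.** Let $v$ be a unit vector and $t\in\mathbb R$. The function $w=\partial_vu-t$ solves $\operatorname{div}(A'\nabla w)=0$. Suppose that it has exactly two zeros on $\Gamma$ and changes sign there. By the maximum principle, $\{w>0\}$ and $\{w<0\}$ are both connected. At an interior zero with $\nabla w=0$, at least four sectors of alternating sign would meet [14], contrary to the Jordan curve theorem. Thus
$$D^2u\,v\ne0\quad\text{on }\{x\in\Omega:\partial_vu=t\}.\tag{3.2}$$
By (A1), this applies to $t=0$ and every $v$.

**Shear near the wall.** Let $P=\mathcal E(\rho)-u$. Since $\operatorname{tr}(D^2u\,A')=1$,
$$\nabla P=(D^2u\,A'-I)\nabla u=-\operatorname{adj}(A')\operatorname{adj}(D^2u)\nabla u .$$
By (3.2) with $v=\tau$, the gradient $\nabla P$ vanishes in $\Omega$ only where $\nabla u$ does. At such a point $\det D^2u\ne0$, again by (3.2). There $D^2P=-(\det D^2u)A'(0)$ is a nonzero multiple of the identity, so every zero of $\nabla P$ has index one.

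On $\Gamma$ we have $\partial_nP=-s\rho\kappa<0$. By the Poincaré–Hopf theorem, $u$ has exactly one critical point. It is the minimum point of $u$, so $D^2u>0$ there, and it is a strict local maximum of $P$. Therefore $P$ attains its minimum on $\Gamma$, where $P\ge s^2/2\ge c$. It follows that $\rho s\ge\mathcal E(\rho)\ge c-Cd$.

Thus $s\ge c$ in a fixed collar of $\Gamma$. In that collar the equation is uniformly elliptic with uniformly smooth coefficients. The Hölder gradient and Schauder estimates [13] bound all derivatives of $u$ in a smaller collar.

**Conclusion.** Parametrize $\Gamma$ by its normal angle $\theta$. Then $\partial_vu=s(\theta)\cos(\theta-\theta_v)$, with $s\ge c$ and $|ds/d\theta|\le C$. Hence (3.2) holds for all $v$ and all $|t|<s_0$, if $s_0$ is small. We also take $s_0$ below the lower bound for $s$ in the collar.

Then $\nabla u:\Omega_0\to\mathbb D_{s_0}$ is a proper local diffeomorphism, and $0$ has one preimage. So it is a diffeomorphism, and $D^2u>0$ in $\Omega_0$. As $\operatorname{tr}S=1$, we get $0<S<I$ and $|D^2u|\le1$ there. For $s_1<s_0$ it follows that $s\ge s_1/2$ within distance $s_1/2$ of $\{s\ge s_1\}$. The elliptic estimates now give the remaining bounds. $\square$

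The next theorem says that $|\sigma_\gamma|$ crosses the yield value transversally, and that it varies little along the level curves of the velocity.

**Theorem 3.2.** *For large $\gamma$,*
$$\rho_n\ge c\quad\text{on }\{0<s\le s_0/2\},\tag{3.3}$$
$$|\rho_\tau|\le C\ell\quad\text{on }\{s>0\}.\tag{3.4}$$

*Proof.* See the Appendix. $\square$

By the symmetry of $S$ we have $\rho\theta_n=m\rho_\tau$. Hence the stresses $\sigma_\gamma$ are Lipschitz continuous, uniformly in $\gamma$.

### 3.2. Local norms and the linearized problem

For $x\in\overline\Omega$ let
$$T_x=\ell\,n\otimes n+\sqrt\ell\,\tau\otimes\tau,$$
with all quantities evaluated at $x$. Where $\rho=0$ we have $\ell=1$, and we set $T_x=I$. The *box* at $x$ consists of the points $x+T_xz$ with
$$z\in Z_x=\{z\in\mathbb D_\delta:x+T_xz\in\Omega\}.$$
We rescale vector fields $\zeta$, the stress and the constitutive law by
$$\zeta^x(z)=T_x^{-1}\zeta(x+T_xz),\qquad\hat\sigma^x=\big(\sigma_\gamma-\sigma_\gamma(x)\big)^x,\qquad B^x(w)=\frac{T_xB(\sigma_\gamma(x)+T_xw)}{b(x)\ell(x)}.$$

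**Lemma 3.3.** *There are $\delta_0,\delta>0$ such that the following hold uniformly in $\gamma\ge0$ and $x\in\overline\Omega$. On $\mathbb D_{\delta_0}$, the map $B^x$ and its derivatives of every order are bounded, and $(B^x)'\ge cI$. On $Z_x$, we have $|\hat\sigma^x|\le\delta_0/2$, and the derivatives of $\hat\sigma^x$ of every order are bounded. For $x'$ in the box at $x$, the matrix $T_x^{-1}T_{x'}$ and its inverse are bounded.*

*Proof.* For bounded $\gamma$ the assertions follow from the smoothness of the path, so let $\gamma$ be large.

If $\rho\le1/2$, the bounds for $B^x$ follow from Lemma 2.2(3). Otherwise write $|\sigma_\gamma(x)+T_xw|=\rho+\ell R(w)$, where, in the frame $(n,\tau)$,
$$R(w)=\ell^{-1}\Big(\sqrt{(\rho-\ell w_1)^2+\ell w_2^2}-\rho\Big).$$
All derivatives of $R$ are bounded near $0$. The map $B^x$ is the gradient of $(b\ell)^{-1}\mathcal E(\rho+\ell R)$, so Lemma 2.2(2) gives the bounds. In both cases $(B^x)'(0)=\operatorname{diag}(m\ell,1)\ge cI$, and this persists on a fixed disc.

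Let $x'=x+T_xz$. As long as $|\hat\sigma^x(z)|\le\delta_0$, with $\delta_0$ small, we have $\ell(x')\asymp\ell(x)$, and the angle between $n(x)$ and $n(x')$ is $O(\sqrt\ell)$. This bounds $T_x^{-1}T_{x'}$ and its inverse. By (3.1) and $m\asymp1/\ell$, the matrix $T_{x'}^{-1}D\sigma_\gamma(x')T_{x'}$ is bounded. Hence $|D\hat\sigma^x(z)|\le C$. By continuation along rays, $|\hat\sigma^x(z)|\le C|z|$ on a fixed disc.

Finally, $\operatorname{div}\hat\sigma^x=-1$ and $\operatorname{curl}B^x(\hat\sigma^x)=0$. Writing $\hat\sigma^x=-z/2+\nabla^\perp\psi$ gives a uniformly elliptic equation for $\psi$ with Lipschitz coefficients. Schauder estimates bound the higher derivatives after a decrease of $\delta$. Near $\Gamma$ we have $\ell\asymp1$ and use Lemma 3.1 instead. $\square$

**Definition 3.4.** For $\zeta\in C^{1,1/2}(\overline\Omega;\mathbb R^2)$ let
$$\|\zeta\|_\gamma=\sup_{x\in\overline\Omega}\ \ell(x)^{3/2}\,\|\zeta^x\|_{C^{1,1/2}(Z_x)}.$$

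By the last assertion of Lemma 3.3, a smaller fixed $\delta$ gives a uniformly equivalent norm. Since $\det T_x=\ell^{3/2}$, a field $\zeta=\nabla^\perp\chi$ satisfies $\ell^{3/2}\zeta^x=\nabla^\perp\hat\chi$, where $\hat\chi(z)=\chi(x+T_xz)$. We also have the pointwise bounds
$$|\zeta\cdot n|\le\ell^{-1/2}\|\zeta\|_\gamma,\qquad|\zeta|\le\ell^{-1}\|\zeta\|_\gamma,\qquad|B'(\sigma_\gamma)\zeta|\le C\ell^{-1/2}\|\zeta\|_\gamma.\tag{3.5}$$

The linearization of $(\mathcal S_\gamma)$ acts on stream functions through the operator
$$\mathcal L\chi=\operatorname{curl}\big(B'(\sigma_\gamma)\nabla^\perp\chi\big)=\operatorname{div}\big(bs'A'\nabla\chi\big).$$

**Lemma 3.5.** *Let $\gamma$ be large and $\chi\in C^2(\overline\Omega)$. If $|\mathcal L\chi|\le b\ell^{-2}$ in $\Omega$ and $|\partial_n\chi|\le1$ on $\Gamma$, then $\operatorname{osc}_\Omega\chi\le C\log^2\gamma$.*

*Proof.* Write $O=\{s<s_0/2\}=\{\rho<\rho_1\}$, and define
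$$j(\rho)=\int_0^\rho b\ell^{-2},\qquad\phi(\rho)=\int_\rho^{\rho_1}j/b .$$
By Lemma 2.2(1), $j\le Cb/\ell$ for $\rho\le1$, and $j\le C\log\gamma$ for $\rho\ge1$. Hence $0\le\phi\le C\log^2\gamma$ in $O$.

The function $\phi(\rho(x))$ is of class $C^2$, and $bs'\nabla\phi=-j\nabla s$. The components of $\nabla u$ solve $\operatorname{div}(A'\nabla\,\cdot)=0$, so $\operatorname{div}(A'\nabla s)\ge0$ where $s>0$. By (3.3),
$$\mathcal L\phi\le-j's'\,A'\nabla\rho\cdot\nabla\rho\le-j'\rho_n^2\le-c\,b\ell^{-2}\quad\text{in }O.$$
The maximum principle gives
$$\min_{\partial O}\chi-C\log^2\gamma\le\chi\le\max_{\partial O}\chi+C\log^2\gamma\quad\text{in }O.\tag{3.6}$$

The set $O'=\overline\Omega\setminus O$ is connected, since $\overline O$ is an embedded disc. On a fixed neighborhood of $O'$ in $\overline\Omega$, the operator $\mathcal L$ is uniformly elliptic and $\mathcal L\chi$ is bounded. On $\Gamma$ the conormal direction is $n$. Apply Harnack's inequality, in its interior and conormal forms [13, 18], to $w=\max_{\overline\Omega}\chi-\chi$ along a chain of boundedly many balls. This gives
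$$\max_{O'}w\le C\big(\min_{O'}w+1\big).$$
By (3.6), $\min_{O'}w\le C\log^2\gamma$. So $w\le C\log^2\gamma$ in $O'$, and by (3.6) also in $O$. $\square$

For a vector field $\eta$, let $\Pi_\gamma\eta$ be the unique divergence free field $\zeta$ such that $B'(\sigma_\gamma)(\zeta-\eta)\in\nabla H_0^1(\Omega)$.

**Proposition 3.6.** *For all $\gamma\ge0$ we have $\|\Pi_\gamma\eta\|_\gamma\le C\log^2(2+\gamma)\,\|\eta\|_\gamma$.*

*Proof.* Schauder theory shows that $\Pi_\gamma$ preserves $C^{1,1/2}$, and it gives the estimate for bounded $\gamma$. Let $\gamma$ be large, $\|\eta\|_\gamma=1$ and $\Pi_\gamma\eta=\nabla^\perp\chi$. Then $\mathcal L\chi=\operatorname{curl}(B'(\sigma_\gamma)\eta)$ in $\Omega$, and $\partial_n\chi=\eta\cdot\tau$ on $\Gamma$. By Lemma 3.3,
$$\big|\operatorname{curl}(B'(\sigma_\gamma)\eta)(x)\big|=b\ell^{-1/2}\,\big|\operatorname{curl}\big((B^x)'(\hat\sigma^x)\eta^x\big)(0)\big|\le Cb\ell^{-2}.$$
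So $\operatorname{osc}\chi\le C\log^2\gamma$ by Lemma 3.5. In each box, $\hat\chi$ solves the uniformly elliptic equation
$$\operatorname{curl}\Big((B^x)'(\hat\sigma^x)\big(\nabla^\perp\hat\chi-\ell^{3/2}\eta^x\big)\Big)=0.$$
The local Schauder estimates, with the Neumann condition near $\Gamma$, bound $\|\nabla\hat\chi\|_{C^{1,1/2}}$ on a smaller box by $C(\operatorname{osc}\chi+1)$. $\square$

### 3.3. Speed of the path and path-following algorithm

Fix $\epsilon\in(0,1/4)$. From now on the constants may depend on $\epsilon$. A dot denotes the derivative with respect to $\gamma$.

**Theorem 3.7.** *For all $\gamma\ge0$ we have $\|\dot\sigma_\gamma\|_\gamma\le C\langle\gamma\rangle^{-3+\epsilon}$.*

*Proof.* We may assume that $\gamma$ is large. Write $\gamma\dot\sigma_\gamma=\nabla^\perp\chi$. Differentiating $(\mathcal S_\gamma)$ gives
$$\gamma\nabla\dot y_\gamma=B'(\sigma_\gamma)\nabla^\perp\chi+e(\rho)\nabla y_\gamma .$$
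The tangential component on $\Gamma$ shows that $\partial_n\chi=0$. Taking the curl, and using Lemma 2.2(4) and (3.4), we find
$$|\mathcal L\chi|=s\,|e'|\,|\rho_\tau|\le C\gamma^{-2}b\ell^{-2}.$$
Hence $\operatorname{osc}\chi\le C\gamma^{-2}\log^2\gamma$. In each box,
$$\operatorname{curl}\Big((B^x)'(\hat\sigma^x)\nabla^\perp\hat\chi+\ell(x)^{3/2}\,e\,B^x(\hat\sigma^x)\Big)=0 .$$
By Lemmas 2.2 and 3.3, the coefficients and data have bounded derivatives of every order. So does $\hat\chi$, on a smaller box. Interpolating between the oscillation bound and a derivative of sufficiently high order gives $\|\nabla\hat\chi\|_{C^{1,1/2}}\le C\gamma^{-2+\epsilon}$. $\square$

**Corollary 3.8.** *The stresses $\sigma_\gamma$ converge uniformly to a field $\bar\sigma$ such that $(\bar y,\bar\sigma)$ solves $(\mathcal S)$, and*
$$|\sigma_\gamma-\bar\sigma|\le C\langle\gamma\rangle^{-1+\epsilon},\qquad\big||\sigma_\gamma|-|\bar\sigma|\big|+|B_\infty(\sigma_\gamma)-\nabla\bar y|\le C\langle\gamma\rangle^{-3/2+\epsilon}.\tag{3.7}$$
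*Moreover, for $0\le\gamma\le\gamma'$,*
$$\|\zeta\|_{\gamma'}\le C\|\zeta\|_\gamma,\qquad\|\sigma_{\gamma'}-\sigma_\gamma\|_{\gamma'}\le C\langle\gamma\rangle^{-2+\epsilon}\min\Big\{1,\frac{\gamma'-\gamma}{\langle\gamma\rangle}\Big\}.\tag{3.8}$$

*Proof.* By (3.5), $|\dot\sigma_\gamma|\le C\langle\gamma\rangle^{-2+\epsilon}$. The derivatives of $|\sigma_\gamma|$ and $B_\infty(\sigma_\gamma)$ in $\gamma$ are bounded by
$$|\dot\sigma_\gamma\cdot n|+\ell|\dot\sigma_\gamma|\le C\langle\gamma\rangle^{-5/2+\epsilon}.$$
Integration gives the convergence and (3.7). Here (2.2) and Lemma 2.3 identify $B_\infty(\bar\sigma)$ with $\nabla\bar y$.

Let $\ell',n',T_x'$ correspond to $\gamma'$. By (3.7), $\ell'\le C\ell$, and the angle between $n$ and $n'$ is $O(\sqrt\ell)$. Hence $U=T_x^{-1}T_x'$ is bounded. The identity
$$\ell'^{\,3/2}\,T_x'^{-1}\zeta(x+T_x'z)=\operatorname{adj}(U)\,\ell^{3/2}\zeta^x(Uz),$$
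used on a smaller disc, proves the first part of (3.8). For the second, integrate $\|\dot\sigma_t\|_{\gamma'}\le C\|\dot\sigma_t\|_t$ over $[\gamma,\gamma']$. $\square$

We linearize the constitutive law at the current stress. The linearized law is
$$F_\gamma(\sigma,p)=\sigma+B_\gamma'(\sigma)^{-1}\big(p-B_\gamma(\sigma)\big).$$

**Algorithm PFN.**

1. Choose an order $\nu>1$ and a step parameter $\alpha\in(0,1]$. Solve $-\Delta y_0=1$ in $H_0^1(\Omega)$. Set $\sigma_0=\nabla y_0$, $\gamma_0=0$ and $k=0$.
2. Set $\gamma_{k+1}=\gamma_k+\alpha(1+\gamma_k)^\nu$.
3. Find $y_{k+1}\in H_0^1(\Omega)$ such that
$$\int_\Omega F_{\gamma_{k+1}}(\sigma_k,\nabla y_{k+1})\cdot\nabla v\,dx=\int_\Omega v\,dx\quad\text{for all }v\in H_0^1(\Omega).\tag{3.9}$$
4. Set $\sigma_{k+1}=F_{\gamma_{k+1}}(\sigma_k,\nabla y_{k+1})$, increase $k$ by one and return to step 2.

Problem (3.9) is linear, symmetric and coercive, and step 4 is pointwise. We write $(y_k,\sigma_k)$ for the iterates and $(y_{\gamma_k},\sigma_{\gamma_k})$ for the corresponding points on the path.

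## 4. Newton method and superlinear convergence

We first estimate a single Newton step. Let $L_\gamma=\langle\gamma\rangle^{3/2}\log^2(2+\gamma)$.

**Proposition 4.1.** *There is $c_1>0$ with the following property. Let $\gamma\ge0$ and $\sigma=\sigma_\gamma+\zeta$, with $L_\gamma\|\zeta\|_\gamma\le c_1$. Let $(y^+,\sigma^+)$ result from steps 3 and 4, applied to $\sigma$ with parameter $\gamma$. Then*
$$\|\sigma^+-\sigma_\gamma\|_\gamma+\langle\gamma\rangle^{-1/2}\|\nabla(y^+-y_\gamma)\|_{L^\infty}+\langle\gamma\rangle^{-3/2}\|D^2(y^+-y_\gamma)\|_{L^\infty}\le CL_\gamma\|\zeta\|_\gamma^2 .$$

*Proof.* The field $\zeta_+=\sigma^+-\sigma_\gamma$ is divergence free, and it belongs to $C^{1,1/2}$ by Schauder theory. We have
$$\nabla(y^+-y_\gamma)=B'(\sigma_\gamma)(\zeta_+-\eta),\tag{4.1}$$
where $\eta$ is defined by
$$-B'(\sigma_\gamma)\eta=B(\sigma)-B(\sigma_\gamma)-B'(\sigma)\zeta+\big(B'(\sigma)-B'(\sigma_\gamma)\big)\zeta_+ .$$
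Thus $\zeta_+=\Pi_\gamma\eta$.

In the box at $x$, the formula for $\eta$ holds with $B^x,\hat\sigma^x,\zeta^x,\zeta_+^x,\eta^x$ in place of $B,\sigma_\gamma,\zeta,\zeta_+,\eta$. The norm $\|\zeta^x\|_{C^{1,1/2}}\le\langle\gamma\rangle^{3/2}\|\zeta\|_\gamma$ is small. Taylor's formula and Lemma 3.3 therefore give
$$\|\eta\|_\gamma\le C\langle\gamma\rangle^{3/2}\|\zeta\|_\gamma\big(\|\zeta\|_\gamma+\|\zeta_+\|_\gamma\big).$$
We apply Proposition 3.6 and absorb the last term, taking $c_1$ small. This yields $\|\zeta_+\|_\gamma+\|\eta\|_\gamma\le CL_\gamma\|\zeta\|_\gamma^2$.

The gradient bound follows from (4.1) and (3.5). Differentiating (4.1) in box coordinates costs one further factor $|T_x^{-1}|\le\langle\gamma\rangle$. $\square$

We can now prove the main result.

**Theorem 4.2.** *Let Assumption 2.1 hold and let $1<\nu<8/7$. There is $\alpha_0=\alpha_0(\Omega,\nu)>0$ such that, for $0<\alpha\le\alpha_0$, the iterates of Algorithm PFN satisfy, as $k\to\infty$,*
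$$\|\nabla(y_k-\bar y)\|_{L^\infty}=\frac1{4\gamma_k}+O(\gamma_k^{-5/4}),\qquad\|\sigma_k-\bar\sigma\|_{L^\infty}=O(\gamma_k^{-3/4}).\tag{4.2}$$
*The Hausdorff distance between $\{|\sigma_k|=1\}$ and the yield surface $\partial\{\nabla\bar y=0\}$ is $O(\gamma_k^{-5/4})$. In particular,*
$$\lim_{k\to\infty}\frac{\|\nabla(y_{k+1}-\bar y)\|_{L^\infty}}{\|\nabla(y_k-\bar y)\|_{L^\infty}^{\nu}}=\frac{4^{\nu-1}}{\alpha},$$
*and for small $\varepsilon$ all three errors are below $\varepsilon$ after at most*
$$\frac{\log\log(1/\varepsilon)}{\log\nu}+C(\Omega,\nu,\alpha)$$
*linear elliptic problems.*

*Proof.* Choose $\epsilon\in(0,1/4)$ such that $\epsilon_1:=4-2\epsilon-7\nu/2>0$. Put
$$a_k=1+\gamma_k,\qquad\vartheta_k=\min\{1,\alpha a_k^{\nu-1}\},\qquad d_k=\vartheta_ka_k^{-2+\epsilon},\qquad\Theta_k=\vartheta_k\,a_{k+1}^{7/2}\,a_k^{-4+2\epsilon}.$$
Since $a_{k+1}\le2a_k^\nu$,
$$\sup_k\Theta_k\le2^{7/2}\sup_{a\ge1}\ a^{-\epsilon_1}\min\{1,\alpha a^{\nu-1}\}\longrightarrow0\quad\text{as }\alpha\to0.\tag{4.3}$$

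We show by induction that $\|\sigma_k-\sigma_{\gamma_k}\|_{\gamma_k}\le d_k$. For $k=0$ the left side vanishes. If the bound holds for $k$, then (3.8) gives
$$\|\sigma_k-\sigma_{\gamma_{k+1}}\|_{\gamma_{k+1}}\le Cd_k .$$
We have $L_{\gamma_{k+1}}\le Ca_{k+1}^{3/2+\epsilon}$, and both $a_k$ and $\vartheta_k$ are nondecreasing. Therefore
$$L_{\gamma_{k+1}}d_k\le C\Theta_k,\qquad L_{\gamma_{k+1}}d_k^2\le C\Theta_kd_{k+1},$$
with constants independent of $\alpha$. By (4.3), for small $\alpha$ Proposition 4.1 applies and closes the induction.

The same proposition and (3.5) now give
$$|\nabla(y_k-y_{\gamma_k})|+\big||\sigma_k|-|\sigma_{\gamma_k}|\big|\le Ca_k^{-3/2+\epsilon},\qquad|\sigma_k-\sigma_{\gamma_k}|\le Ca_k^{-1+\epsilon},\qquad|D^2y_k|\le C.\tag{4.4}$$
For the difference of the moduli, put $\zeta=\sigma_k-\sigma_{\gamma_k}$. That difference is at most $|\zeta\cdot n|+C|\zeta|^2$ where $\rho\ge1/2$, and elsewhere $\ell\asymp1$.

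By (3.7) and (4.4),
$$\nabla(y_k-\bar y)=(B_{\gamma_k}-B_\infty)(\sigma_{\gamma_k})+O(\gamma_k^{-5/4}).$$
The function $s_\gamma(\rho)-(\rho-1)_+$ has its maximum at $\rho=1$, where it equals $1/(4\gamma)+O(\gamma^{-4})$. By Lemma 3.1, $|\sigma_\gamma|$ takes the value $1$ for large $\gamma$. This proves the first part of (4.2). The second follows from (3.7) and (4.4).

Both $|\sigma_k|$ and $|\bar\sigma|$ differ from $\rho=|\sigma_{\gamma_k}|$ by less than $t_k=C\gamma_k^{-5/4}$. Moreover $\{\nabla\bar y=0\}=\{|\bar\sigma|\le1\}$. So the two sets to be compared lie in $\{|\rho-1|\le t_k\}$. By (3.3), each integral curve of $n$ crosses this annulus within length $Ct_k$, and it meets both sets. This bounds their Hausdorff distance.

The last two assertions follow from $\gamma_{k+1}/\gamma_k^\nu\to\alpha$. $\square$

**Remark 4.3.** The threshold $\alpha_0$ need not be known. For every $\alpha$, the iterates satisfy $-\operatorname{div}\sigma_k=1$. Hence the computable gap $J(y_k)+J^*(\sigma_k)$ bounds $\frac12\|\nabla(y_k-\bar y)\|_{L^2}^2$. For $\alpha\le\alpha_0$ the gap is $O(\gamma_k^{-3/4})$. Run copies of the algorithm with $\alpha=2^{-j}$, $j\ge1$, give copy $j$ the share $2^{-j}$ of the linear problems, and stop when one gap is below $\varepsilon^2/2$. This certifies an energy norm error of at most $\varepsilon$ after $O(\log\log(1/\varepsilon))$ linear problems in total.

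## 5. Discretization and conclusions

### 5.1. Mesh independence

Let $V_h\subset H_0^1(\Omega)$ be finite dimensional spaces such that
$$\inf_{v_h\in V_h}\|\nabla(v-v_h)\|_{L^2}\le Ch\|v\|_{H^2}\quad\text{for all }v\in H^2(\Omega)\cap H_0^1(\Omega).$$
Continuous piecewise linear elements on shape regular inscribed triangulations are an example. Let $(y_k^h,\sigma_k^h)$ be the iterates of Algorithm PFN with $V_h$ in place of $H_0^1(\Omega)$. For linear elements the stresses $\sigma_k^h$ are piecewise constant.

**Theorem 5.1.** *Under the hypotheses of Theorem 4.2, there are $C$ and $M$, independent of $h$ and $k$, such that*
$$\|\nabla(y_k^h-\bar y)\|_{L^2}\le C\big(\langle\gamma_k\rangle^{-1}+h\langle\gamma_k\rangle^M\big).$$
*Hence $O(\log\log(1/\varepsilon))$ linear systems give an error of at most $\varepsilon$ on every mesh with $h\le c\,\varepsilon^{1+\nu M}$.*

*Proof.* Put $\gamma=\gamma_{k+1}$. The difference
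$$\sigma_{k+1}^h-\sigma_{k+1}=B_\gamma'(\sigma_k^h)^{-1}\nabla(y_{k+1}^h-y_{k+1})+\big[F_\gamma(\sigma_k^h,\nabla y_{k+1})-F_\gamma(\sigma_k,\nabla y_{k+1})\big]$$
is orthogonal to $\nabla V_h$ in $L^2$. Since $\sigma_k$ and $\nabla y_{k+1}$ are uniformly bounded, (2.2) bounds the bracket pointwise by $C\langle\gamma\rangle^9|\sigma_k^h-\sigma_k|$.

Let $\Delta_k=\|\nabla(y_k^h-y_k)\|_{L^2}+\|\sigma_k^h-\sigma_k\|_{L^2}$. Céa's argument and (4.4) give
$$\Delta_0\le Ch,\qquad\Delta_{k+1}\le C\langle\gamma_{k+1}\rangle^{M_0}(\Delta_k+h)$$
for an absolute constant $M_0$. Since $\log\langle\gamma_k\rangle$ eventually grows geometrically, we obtain $\Delta_k\le Ch\langle\gamma_k\rangle^M$. Together with (4.2), this proves the estimate. For the last assertion, stop at the first $k$ with $\langle\gamma_k\rangle\ge2C/\varepsilon$. $\square$

### 5.2. Conclusions

- Under Assumption 2.1, path following with one Newton step per update solves the unregularized Bingham problem superlinearly in function space, and it locates the yield surface at a superlinear rate.
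- The result counts linear problems and does not bound the cost of solving them. Some constants come from a compactness argument and are not explicit. We do not claim that the order $8/7$ is optimal.
- Cross sections with corners, nonconvex cross sections and flows with stagnant zones are not covered. Neither is the semismooth method of [10], since our proof uses the particular smooth law $B_\gamma$.

## A. Appendix

### A.1. Proof of (3.3)

On $\mathbb D_{s_0}$ let $u^*$ be the Legendre transform of $u|_{\Omega_0}$, so that $\nabla u^*=(\nabla u)^{-1}$. Put $\Phi=u^*-\Psi_\gamma-u^*(0)$. Then $\nabla\Phi=x-\rho n$ is bounded, and
$$D^2\Phi=A'^{1/2}(S^{-1}-I)A'^{1/2}>0.$$
Since $\operatorname{tr}S=1$, we have $\det(I-S)=\det S$. Therefore
$$\det D^2\Phi=\det A',\qquad\big|\nabla\Phi(\mathbb D_{s(\rho)})\big|=\pi\rho^2 .\tag{A.1}$$
With $s=|p|$ as radial variable, define
$$r=\frac{\rho\,\Psi_{ss}}{\Phi_{ss}}=\frac{\rho}{(S^{-1})_{nn}-1}.$$
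Since $S_{nn}(S^{-1})_{nn}\ge1$, we have $\rho_n\ge r/(r+\rho)$.

It suffices to show that every sequence $\gamma_i\to\infty$ has a subsequence along which (3.3) holds. We may thus assume that $\Phi$ converges uniformly to a convex function $\Phi_\infty$. By (A.1) and the weak continuity of Monge–Ampère measures [12], the measure of $\Phi_\infty$ is
$$\pi\,\delta_{\{0\}}+(1+|p|^{-1})\,dp .\tag{A.2}$$
In particular, $K=\partial\Phi_\infty(0)$ is a convex body of area $\pi$.

**Step 1: away from the layer.** We use Heinz's interior estimate [15]; see also [6]. It concerns smooth convex solutions of $\det D^2\Phi=F$ in a plane disc, and bounds the Hessian at the center in terms of the radius, $\|\Phi\|_{C^1}$, $\|F\|_{C^2}$ and $\inf F>0$.

Fix $\ell_0>0$. On $\{\rho\ge1+\ell_0,\ s\le s_0/2\}$ we apply this estimate to $\Phi$. On $\{\rho\le1-\ell_0\}$ we apply it to $\gamma^4\Phi(\gamma^{-4}p)$, using Lemma 2.2(3). In both cases $D^2\Phi\le C(\ell_0)A'$, and hence
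$$S\ge c(\ell_0)I\quad\text{on }\{|\rho-1|\ge\ell_0,\ s\le s_0/2\}.\tag{A.3}$$

**Step 2: $K$ has no corners.** Suppose that it has one. After subtracting a linear function, the corner is at $0$. Then $\Phi_\infty\ge0$ and $K\cap(-K)=\{0\}$.

For small $t>0$, John's lemma gives a point $p_0$ and a centered ellipse $\mathcal F$, with semiaxes $a_1\le a_2$, such that
$$p_0+\mathcal F\subset\{\Phi_\infty\le t\}\subset p_0+2\mathcal F\subset4\mathcal F.$$
Let $\|\cdot\|_{\mathcal F}$ be the norm with unit ball $\mathcal F$. By convexity,
$$\Phi_\infty(p)\ge t\big(\tfrac14\|p\|_{\mathcal F}-1\big).\tag{A.4}$$
Let $W$ be $t$ times the polar of $\mathcal F$. Its major semiaxis is $\lambda=t/a_1$. By (A.4), $\Phi_\infty(p)\ge\frac14w\cdot p-t$ for $w\in W$. Hence $\lambda\to0$ as $t\to0$, for otherwise $K$ would contain two opposite nonzero vectors.

On $p_0+\frac12\mathcal F$ we have $|p|\le3a_2$, and all subgradients of $\Phi_\infty$ lie in $2W$. By (A.2),
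$$\frac{\pi a_1a_2}{12a_2}\le\frac{4\pi t^2}{a_1a_2},\qquad\text{that is,}\qquad a_2\le48\lambda^2 .$$
If $q\in\frac12K+\frac1{16}W$, then (A.4) gives $\Phi_\infty(p)-q\cdot p\ge\frac t{16}(\|p\|_{\mathcal F}-8)$. The left side vanishes at $p=0$, so it attains its minimum in $8\mathcal F$. Thus $q$ is a subgradient at a point of $8\mathcal F$, and by (A.2),
$$\big|(\tfrac12K+\tfrac1{16}W)\setminus K\big|\le Ca_2\le C\lambda^2 .$$

Dilate by $1/\lambda$ and let $t\to0$ along a sequence for which the major axis of $W$ converges to a unit direction $v$. Let $\mathcal C$ be the tangent cone of $K$ at $0$. By Fatou's lemma, $(\mathcal C+\frac1{16}[-v,v])\setminus\mathcal C$ has finite area. But one of the two sides of $\mathcal C$ is not parallel to $v$, so this area is infinite. This contradiction shows that $\partial K$ is of class $C^1$.

**Step 3: an auxiliary function.** Let $h=\nabla\Phi\cdot n$, and let $h_K(\theta)$ be the support function of $K$. We claim that
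$$\lim_{\ell_0\to0}\ \limsup_{i\to\infty}\ \sup_{|\rho-1|\le\ell_0}|h-h_K|=0.\tag{A.5}$$
By upper semicontinuity of subdifferentials, $\nabla\Phi(\{\rho\le1+\ell_0\})$ lies in an arbitrarily small neighborhood of $K$. This gives the upper bound for $h$.

By (A.1), the subset $\nabla\Phi(\{\rho\le1-\sqrt{\ell_0}\})$ has area $\pi(1-\sqrt{\ell_0})^2$. It therefore comes arbitrarily close to every point of $K$. Let $p'$ satisfy $\rho\le1-\sqrt{\ell_0}$, and let $p$ lie in the layer $|\rho-1|\le\ell_0$. Monotonicity of $\nabla\Phi$ gives
$$h(p)\ge\nabla\Phi(p')\cdot\frac p{|p|}-C\frac{|p'|}{|p|}.$$
By Lemma 2.2(1), $|p'|/|p|\le C\ell_0^{3/2}$ for large $i$. This proves (A.5).

Let $K_a$ be the union of the closed discs of radius $a$ contained in $K$. Its support function satisfies $h_{K_a}''+h_{K_a}\ge a$ in the sense of distributions. Since $\partial K$ is $C^1$, we have $\|h_K-h_{K_a}\|_\infty=o(a)$. Fix a small $a$, mollify $h_{K_a}$ and subtract a small multiple of $a$. By (A.5), this produces a smooth periodic function $h_0(\theta)$ and a number $r_0>0$ such that
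$$h_0''+h_0\ge r_0,\qquad c\le\phi:=h-h_0\le r_0/120\quad\text{on }\{|\rho-1|\le\ell_0\},\tag{A.6}$$
for all small $\ell_0$ and large $i$.

**Step 4: an equation for $r$.** The function $t=p\cdot\nabla\Phi-\Phi$ increases along rays, with $t_s=s\Phi_{ss}$. We use $(t,\theta)$ as coordinates. From $dt=s\,n\cdot d(\nabla\Phi)$ we get
$$h_t=1/s,\qquad\nabla\Phi=hn+h_\theta\tau.$$
In these coordinates the Jacobians of $\nabla\Phi$ and of $A(p)=\rho n$ are $h_t(h+h_{\theta\theta})$ and $\rho\rho_t$. They agree by (A.1). Define $E(\rho)$ by $dE=s\rho\,d\rho$, and write $1/s=\Lambda(E)$. Then
$$h+h_{\theta\theta}=E_t=r,\qquad h_t=\Lambda(E).$$

In Steps 4 and 5, primes on $\Lambda$, $\mathcal D$ and $G$ denote derivatives in $E$. Put
$$\mathcal D=-1/\Lambda',\qquad G=\mathcal D'/\mathcal D,\qquad N=\mathcal DG\Lambda,\qquad\mathcal M=\mathcal D\,\partial_t^2+\partial_\theta^2 .$$
Then $\mathcal Mh=-h$ and $r_t=\Lambda+\Lambda'E_{\theta\theta}+\Lambda''E_\theta^2$. Differentiate the last identity in $t$, and use it once more to eliminate $E_{\theta\theta}$. The result is
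$$\mathcal Mr=r\big(N-1-\mathcal DG\,r_t+G'E_\theta^2\big)+2GE_\theta r_\theta .\tag{A.7}$$

We need the sign of $G'$. With $q=s_\rho/s$ one finds $\mathcal D=s^2\rho/q$, $G=qN/(s\rho)$ and
$$N=2+\frac1{\rho q}+\Big(\frac1q\Big)_\rho,\qquad\Big(\frac1G\Big)'=\frac{N(N-1)-N_\rho/q}{N^2}.$$
Let $z=2-(\rho-1)/\ell\in(1,3)$. By (2.1) and Lemma 2.2(2), in the layer $q=z/\ell+O(\ell^2)$, and
$$N=\frac6z-\frac3{z^2}+O(\ell),\qquad\frac{N_\rho}q=\frac{6(z-1)^2(3-z)}{z^4}+O(\ell).$$
The first leading term lies in $[5/3,3]$. The second is at most $1/2$, because $(z-1)/z^2\le1/4$ and $(z-1)(3-z)/z^2\le1/3$. Thus $(1/G)'\ge11/162-C\ell$. For $\ell_0$ small and $i$ large we conclude that
$$0<N\le4,\qquad G'\le-G^2/20.\tag{A.8}$$

**Step 5: the maximum principle.** Fix $\ell_0$ so that (A.6) and (A.8) hold. Consider a minimum point of $\log r+\frac1{20}\log\phi$ on the layer. If it lies on the boundary of the layer, then $r\ge c$ there by (A.3). Otherwise, at that point,
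$$\frac{r_\theta}r=-\frac{\phi_\theta}{20\phi},\qquad\frac{r_t}r=-\frac{\Lambda}{20\phi},\qquad\mathcal M\phi=-\phi-(h_0''+h_0)\le-r_0 .$$
Using (A.7) and (A.8), and dropping nonpositive terms, we obtain
$$0\le\frac{\mathcal Mr}r+\frac{\mathcal M\phi}{20\phi}-\frac{\phi_\theta^2}{20\phi^2}\le N-1+\frac{Nr-r_0}{20\phi}-\frac1{20}\Big(GE_\theta+\frac{\phi_\theta}\phi\Big)^2 .$$
Hence $4r\ge r_0-60\phi\ge r_0/2$ at that point. In both cases (A.6) gives $r\ge c$ throughout the layer. Together with (A.3), this proves (3.3). $\square$

### A.2. Proof of (3.4)

Since $|S|\le C$, it suffices to work in a thin layer $|\rho-1|\le\ell_0$, with $\gamma\ge1/\ell_0$. Until $\ell_0$ is fixed below, the constants do not depend on it.

Define $\xi(\rho)$ by $d\xi=\sqrt m\,d\rho$, and let $\beta=\rho/\sqrt m$. The layer is $\xi_-\le\xi\le\xi_+$, with $\xi_+-\xi_-\le C\sqrt{\ell_0}$. We give it the Riemannian metric conformal to $A'^{-1}$ in which $|\nabla\xi|=1$. This is possible by (3.3).

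We have $\operatorname{div}(A'\nabla(se^{i\theta}))=0$, $\sqrt{\det A'}=\beta/s$ and $\sqrt{\det A'}\,ds=d\xi$. In the new metric these relations give
$$\Delta\xi=\beta|\nabla\theta|^2,\qquad\operatorname{div}(s\beta\nabla\theta)=0.\tag{A.9}$$
Complete $\mathbf e_1=\nabla\xi$ to an orthonormal frame $(\mathbf e_1,\mathbf e_2)$, and denote derivatives along it by subscripts. Put
$$X=\theta_1,\qquad Y=\theta_2,\qquad H=\Delta\xi=\beta(X^2+Y^2),\qquad\lambda=\partial_\xi\log(s\beta).$$
From (3.1),
$$X=\frac{S_{n\tau}}{\rho\,(S_{nn}^2+S_{n\tau}^2)},\qquad X^2+Y^2=\frac{S_{n\tau}^2+S_{\tau\tau}^2}{\rho^2(S_{nn}^2+S_{n\tau}^2)} .\tag{A.10}$$
So $X$ and $Y$ are bounded, by (3.3). By Lemma 2.2, $\beta\asymp\sqrt\ell$ and $|\beta_\xi|+\beta|\lambda|\le C$.

Since $|\nabla\xi|=1$, we have $[\mathbf e_1,\mathbf e_2]=-H\mathbf e_2$. This and (A.9) give
$$X_1+Y_2=-(H+\lambda)X,\qquad Y_1-X_2=-HY.\tag{A.11}$$
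Differentiating these identities, we find
$$X_{11}+X_{22}+(\lambda X)_1=2HY_2+YH_2-HX_1-XH_1 .$$
Here $H_2=2\beta(XX_2+YY_2)$ and $H_1=\beta_\xi(X^2+Y^2)+2\beta(XX_1+YY_1)$. Eliminating $Y_1$ and $Y_2$ by (A.11) yields
$$\big|X_{11}+X_{22}+(\lambda X)_1\big|\le C\big(\sqrt\ell\,|\nabla X|+|X|\big).\tag{A.12}$$

Define a positive function $\psi(\xi)$ by
$$\psi_\xi+\lambda\psi=2-\frac{\xi-\xi_-}{\xi_+-\xi_-},\qquad\psi(\xi_-)=\sqrt{\ell_0}.$$
Then $s\rho\le(s\beta\psi)_\rho\le2s\rho$. Since $(s\ell)_\rho=(2+O(\ell))s\ge s$, integration gives $s\beta\psi\le Cs\ell$. Hence $\psi\le C\sqrt\ell$ and $|\psi_\xi|\le C$.

Suppose that $X/\psi$ or $-X/\psi$ has a positive maximum $a$ at an interior point of the layer. Then $\pm X-a\psi$ has the maximum value zero there, and (A.12) gives
$$-Ca\sqrt{\ell_0}\le a\,(\psi_\xi+\lambda\psi)_\xi=-\frac a{\xi_+-\xi_-}\le-\frac{ca}{\sqrt{\ell_0}}.$$
We fix $\ell_0$ so small that this is impossible. Then $|X|/\psi$ attains its maximum on the boundary of the layer.

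On that boundary $\psi\ge c(\ell_0)$. This is clear at $\xi_-$, and at $\xi_+$ it follows from $s\beta\psi\ge\int_1^{1+\ell_0}s\,d\rho\ge\ell_0^2/2$. Therefore $|X|\le C\psi\le C\sqrt\ell$ in the layer. By (A.10) and (3.1),
$$|\rho_\tau|=|S_{n\tau}|/\sqrt m\le C\ell .\qquad\square$$
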